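\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{cite}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Xs}{\mathcal{X}_{\mathrm{safe}}}
\newcommand{\pis}{\pi_{\mathrm{safe}}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\begin{document}

\title{A Short Proof of Safety for Learning-based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that learns during operation has to respect its constraints while its model is still uncertain. The \textsc{SafeMPC} algorithm of Koller, Berkenkamp, Turchetta, Boedecker and Krause does so for all time with high probability. The existing proof imports several results from ellipsoidal calculus, treats two prediction schemes separately, and passes through three probabilistic statements. In this paper, we give a shorter, self-contained proof of the same theorem. One identity bounds the prediction error of both schemes. One linear inequality, evaluated in three directions, then yields constraint satisfaction, the distance to the linearization point, and the same inequality one step later. Probability enters once, at no more than $T$ inputs per model, where $T$ is the planning horizon. The argument includes state feedback and degenerate ellipsoids, and it uses only Taylor's inequality and the Cauchy--Schwarz inequality.
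\end{abstract}

\section{Introduction}
\label{sec:intro}

In learning-based model predictive control (MPC), a statistical model of the dynamics is refined while it is being used to plan. An optimization problem that is feasible now may therefore be infeasible after the next observation. The \textsc{SafeMPC} algorithm of Koller et al.~\cite{Koller2019} stores a plan that leads back to a safe region and follows it until a new one is found. Their main result \cite[Theorem~8]{Koller2019} is that, with probability at least $1-\delta$, no state or input constraint is ever violated.

Most of the work behind this result lies in showing that the predicted ellipsoids contain the true state. The proof in \cite{Koller2019} follows the construction of these sets. It maps an ellipsoid through a linearized model, bounds its radius through a generalized eigenvalue problem, encloses the remainder in a box and the box in an ellipsoid, and finally encloses a Minkowski sum. This is done for a locally constant approximation of the model error, again for a linearized one, and then adapted to state feedback.

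In this paper, we prove the theorem without operating on sets. Two observations make this possible. First, the two prediction schemes come from the same estimate and differ only in the point at which the statistical model is trusted: the planned input in one, the realized input in the other. Second, all that is needed about the deviation $v$ of the state-input pair from its planned value is an inequality
\[
b^\top v\le \sqrt{b^\top M b}\qquad\text{for all } b .
\]
Three choices of $b$ verify the constraints, bound $\|v\|$, and advance the inequality by one time step. Table~\ref{tab:compare} compares the two proofs.

We keep the controller, the finite-sample reliability assumption, the possibly non-invariant safe region and the confidence level of \cite{Koller2019}. Two hypotheses and one formula are stated loosely there. We make them precise, and Example~\ref{ex:readings} shows that the theorem would be false under the looser readings.

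\begin{table}[t]
\caption{Steps of the proof in \cite{Koller2019} and their replacements.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{X|X}
Proof in \cite{Koller2019} & This paper\\
\hline
Two remainder derivations and an extension to feedback & The identity \eqref{eq:identity}\\
\hline
Imported results on affine images, generalized eigenvalues and containment in half-spaces & Three substitutions in \eqref{eq:joint}\\
\hline
Enclosures of boxes and Minkowski sums, stated without proof & The scalar inequalities \eqref{eq:cs1} and \eqref{eq:cs2}\\
\hline
Three probabilistic statements & One use of Assumption~\ref{ass:model}\\
\hline
Closed-loop induction with four cases & The last plan accepted before a first violation
\end{tabularx}
\end{table}

\paragraph*{Outline}
Sec.~\ref{sec:related} credits earlier work, Sec.~\ref{sec:problem} fixes the setting, and Sec.~\ref{sec:background} records the elementary inequalities that we use. Sec.~\ref{sec:predictions} proves two deterministic lemmas, from which Sec.~\ref{sec:mpc} deduces the theorem. Sec.~\ref{sec:practice} discusses its precise formulation, and Sec.~\ref{sec:conclusion} concludes.

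\section{Related work}
\label{sec:related}

The closest work is \cite{Koller2019} together with its conference version \cite{Koller2018}, which uses the same argument for a Gaussian process model, an invariant safe region and one prediction scheme. The algorithm, the theorem and the two error bounds that Lemma~\ref{lem:one} unifies are due to these papers. Their argument is still the one in use: in \cite{Jagdt2026}, it is invoked with different confidence bounds. We are not aware of an earlier, shorter proof of the full theorem.

Other learning-based schemes obtain guarantees by changing the predictions. They use tubes around a linear model \cite{Wabersich2018}, contraction metrics \cite{Dubied2025}, sampled dynamics \cite{Prajapat2025}, or reachable sets for neural network ensembles \cite{Frauenknecht2026}. These results concern different controllers under different assumptions.

Another line of work isolates the fallback mechanism. It appears in \cite{Koller2018,Wabersich2018} and in model predictive shielding \cite{Bastani2019}, and a general theorem for safety filters is given in \cite{Hsu2024}. In \cite{Agrawal2024}, an accepted plan followed by the backup controller is viewed as one infinite \emph{committed trajectory}. We borrow this view in Sec.~\ref{sec:mpc}. Such arguments presuppose that the test for accepting a plan is sound, which for \textsc{SafeMPC} is the main thing to prove.

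Finally, describing ellipsoids by their support functions is classical \cite{Schweppe1973,Kurzhanski1997}. It underlies the constraint formulation of \cite{Hessem2002} and the nonlinear tubes of \cite{Villanueva2017}. Our inequality \eqref{eq:joint} is of this kind, and we claim no novelty for the tool. Our contribution is the common identity for the two schemes and the reduction of the remaining geometry to this one inequality. No result from the cited works is assumed in the proofs.

\section{Problem Statement}
\label{sec:problem}

The state $x_t\in\R^p$ evolves under the input $u_t\in\R^q$ as
\begin{equation}
\label{eq:system}
x_{t+1}=f(x_t,u_t),\qquad f=h+g,\qquad t\in\N,
\end{equation}
where $h$ is known, $g$ is unknown, and both are deterministic. States and inputs are constrained to polyhedra $\X$ and $\U$. We write their product as
\[
\Z=\X\times\U=\{z : b^\top z\le\eta \text{ for all }(b,\eta)\in\mathcal{C}\}.
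\]
The finite list $\mathcal{C}$ consists of the \emph{state rows}, with $b=(a,0)$, and the \emph{input rows}, with $b=(0,a)$.

At time $n$, a statistical model built from noisy data supplies a mean $\mu_n:\Z\to\R^p$ and standard deviations $\sigma_n:\Z\to[0,\infty)^p$. Given a factor $\beta_n>0$, we call model $n$ \emph{accurate at} $z\in\Z$ if
\begin{equation}
\label{eq:accurate}
|g_j(z)-\mu_{n,j}(z)|\le\beta_n\sigma_{n,j}(z),\qquad 1\le j\le p .
\end{equation}
Fix a horizon $T\ge1$ and a level $\delta\in(0,1]$.

\begin{assum}
\label{ass:model}
The factors $\beta_n$ have the following property. For any choice of sets $\mathcal{D}_n\subset\Z$ of at most $T$ points each, with probability at least $1-\delta$, every model $n\in\N$ is accurate at every point of $\mathcal{D}_n$. The set $\mathcal{D}_n$ may depend on the history up to and including the planning step at time $n$.
\end{assum}

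Allowing fewer than $T$ points changes nothing, since a smaller set can be padded.

\begin{assum}
\label{ass:safe}
There are a polyhedron
\[
\Xs=\{x : a^\top x\le\eta \text{ for all }(a,\eta)\in\mathcal{C}_{\mathrm{safe}}\}\subseteq\X
\]
and a controller $\pis$ such that every trajectory of \eqref{eq:system} under $\pis$ that starts in $\Xs$ has all of its states in $\X$ and all of its inputs in $\U$.
\end{assum}

Such a trajectory is allowed to leave $\Xs$.

\begin{defn}
\label{def:safe}
The system \eqref{eq:system} is $\delta$-safe under a controller if the closed loop satisfies
\[
\Pr[\,\forall t\in\N:\ u_t\in\U,\ x_{t+1}\in\X\,]\ge1-\delta .
\]
\end{defn}

The predictions of \cite{Koller2019} are defined in terms of Lipschitz constants, which we need only on $\Z$. These are $L_g$ for the components $g_j$ and $L_{\nabla h,j}$ for the gradient of $h_j$. The linearized scheme also uses $L_{\nabla\mu,j}$ for the gradient of $\mu_{n,j}$ and $L_\sigma$ for the components $\sigma_{n,j}$. The last two may depend on $n$.

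\section{Background}
\label{sec:background}

\subsection{Elementary inequalities}

We write $\|\cdot\|$ for the Euclidean norm and $J_\phi$ for the Jacobian of $\phi$. If a scalar function $\phi$ has an $L$-Lipschitz gradient on the segment from $\bar z$ to $\bar z+v$, then integrating $(\nabla\phi(\bar z+sv)-\nabla\phi(\bar z))^\top v$ over $s\in[0,1]$ gives
\begin{equation}
\label{eq:taylor}
|\phi(\bar z+v)-\phi(\bar z)-\nabla\phi(\bar z)^\top v|\le\tfrac12L\|v\|^2 .
\end{equation}
For real numbers $s_j$ and $c>0$, the Cauchy--Schwarz inequality gives
\begin{align}
\label{eq:cs1}
(s_1+\dots+s_p)^2&\le p\,(s_1^2+\dots+s_p^2),\\
\label{eq:cs2}
(s_1+s_2)^2&\le(1+c^{-1})s_1^2+(1+c)s_2^2 .
\end{align}

\subsection{Ellipsoids}

For a positive semidefinite matrix $Q$, let $\|a\|_Q=\sqrt{a^\top Qa}$. By definition, $\|A^\top a\|_Q=\|a\|_{AQA^\top}$. The ellipsoid with center $\bar x$ and shape matrix $Q$ is
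\[
\mathcal{E}(\bar x,Q)=\{\bar x+Q^{1/2}s:\|s\|\le1\}.
\]
We use this notation only to match our formulas with those of \cite{Koller2019}.

\section{Robust multi-step ahead predictions}
\label{sec:predictions}

Everything in this section is deterministic. We fix one model $(\mu,\sigma,\beta)$ and omit its index $n$.

\subsection{One-step ahead predictions}

Fix $\theta\in[0,1]$. For $\bar z\in\Z$ and $l\ge0$, define
\begin{align}
F(\bar z)&=J_h(\bar z)+\theta J_\mu(\bar z),\notag\\
\label{eq:d}
d_j(\bar z,l)&=\beta\sigma_j(\bar z)+\big(\theta\beta L_\sigma+(1-\theta)L_g\big)\,l\\
&\quad+\tfrac12\big(L_{\nabla h,j}+\theta^2L_{\nabla\mu,j}\big)\,l^2 .\notag
\end{align}
For $\theta=0$, these are the Jacobian and the error bound of the locally constant scheme \cite[Sec.~V-A1]{Koller2019}. Terms with a factor $\theta$ are then absent, and no regularity of $\mu$ or $\sigma$ is required. For $\theta=1$, they are those of the linearized scheme \cite[Sec.~V-A2]{Koller2019}.

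\begin{lem}
\label{lem:one}
Let $\bar z$ and $z=\bar z+v$ lie in $\Z$, with $\|v\|\le l$. If the model is accurate at $w=\bar z+\theta v$, then
\[
f(z)=h(\bar z)+\mu(\bar z)+F(\bar z)v+r,
\]
where $|r_j|\le d_j(\bar z,l)$ for all $j$.
\end{lem}

\begin{proof}
The remainder equals
\begin{equation}
\label{eq:identity}
\begin{aligned}
r={}&\big[h(z)-h(\bar z)-J_h(\bar z)v\big]\\
&+\big[\mu(w)-\mu(\bar z)-\theta J_\mu(\bar z)v\big]\\
&+\big[g(w)-\mu(w)\big]+\big[g(z)-g(w)\big].
\end{aligned}
\end{equation}
Consider the absolute value of the $j$th component of each bracket. Since $\Z$ is convex, \eqref{eq:taylor} bounds the first two by $\frac12L_{\nabla h,j}l^2$ and $\frac12L_{\nabla\mu,j}\theta^2l^2$. By \eqref{eq:accurate}, the third is at most $\beta\sigma_j(w)\le\beta\sigma_j(\bar z)+\theta\beta L_\sigma l$. The fourth is at most $(1-\theta)L_gl$. These bounds add up to \eqref{eq:d}.
\end{proof}

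\subsection{Multi-step ahead predictions}

A \emph{plan from} $x$ consists of $T$ feedback laws
\[
\kappa_i(y)=k_i+K_i(y-\bar x_i),\qquad 0\le i<T,
\]
and predictions $\mathcal{R}_i=\mathcal{E}(\bar x_i,Q_i)$, $0\le i\le T$. The gains $K_i$ are arbitrary, and $K_i=0$ gives open-loop inputs. The predictions start from $\bar x_0=x$ and $Q_0=0$. With
\[
\bar z_i=(\bar x_i,k_i),\qquad
S_i=\begin{bmatrix}I\\K_i\end{bmatrix},\qquad
M_i=S_iQ_iS_i^\top,
\]
and $l_i=\sqrt{\lambda_{\max}(M_i)}$, they continue as
\begin{equation}
\label{eq:recursion}
\begin{aligned}
\bar x_{i+1}&=h(\bar z_i)+\mu(\bar z_i),\\
P_i&=F(\bar z_i)M_iF(\bar z_i)^\top,\\
W_i&=p\,\diag\big(d(\bar z_i,l_i)\big)^2,\\
Q_{i+1}&=(1+c_i^{-1})P_i+(1+c_i)W_i .
\end{aligned}
\end{equation}
Here $c_i>0$ is arbitrary. If $P_i$ or $W_i$ vanishes, as $P_0$ does, we also allow $Q_{i+1}=P_i+W_i$.

This is the recursion $\mathcal{R}_{i+1}=\tilde m(\mathcal{R}_i,\kappa_i)$ of \cite[Sec.~V]{Koller2019} written out. Indeed, $F(\bar z_i)S_i$ is the closed-loop matrix $A+BK_i$ used there. The number $l_i$ is the operator norm of $S_iQ_i^{1/2}$, and hence the radius $\max_{y\in\mathcal{R}_i}\|S_i(y-\bar x_i)\|$. The matrix $W_i$ describes the ellipsoid with semi-axes $\sqrt p\,d_j$ around the error box (see Sec.~\ref{sec:practice}).

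\subsection{Safety constraints}

A plan is \emph{feasible} if
\begin{align}
\label{eq:path}
b^\top\bar z_i+\|b\|_{M_i}&\le\eta, &&(b,\eta)\in\mathcal{C},\ 0\le i<T,\\
\label{eq:terminal}
a^\top\bar x_T+\|a\|_{Q_T}&\le\eta, &&(a,\eta)\in\mathcal{C}_{\mathrm{safe}},
\end{align}
except that the state rows are not imposed at $i=0$. Since $M_0=0$, those rows hold anyway when $x\in\X$.

We have $\|(a,0)\|_{M_i}=\|a\|_{Q_i}$ and $\|(0,a)\|_{M_i}=\|a\|_{K_iQ_iK_i^\top}$. Thus \eqref{eq:path} and \eqref{eq:terminal} are exactly the inequalities by which \cite[Secs.~V-D and VI]{Koller2019} imposes $\mathcal{R}_i\subset\X$, $\kappa_i(\mathcal{R}_i)\subset\U$ and $\mathcal{R}_T\subset\Xs$.

Running a plan from $x$ to its end on the true system produces
\[
y_0=x,\qquad z_i=(y_i,\kappa_i(y_i)),\qquad y_{i+1}=f(z_i).
\]
The \emph{test points} of the plan are those of the $T$ points
\[
w_i=\bar z_i+\theta(z_i-\bar z_i),\qquad 0\le i<T,
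\]
that lie in $\Z$.

\begin{lem}
\label{lem:multi}
Consider a feasible plan from $x\in\X$. If the model is accurate at its test points, then $z_0,\dots,z_{T-1}\in\Z$ and $y_T\in\Xs$.
\end{lem}

\begin{proof}
We show by induction on $i\le T$ that
\begin{equation}
\label{eq:invariant}
a^\top(y_i-\bar x_i)\le\|a\|_{Q_i}\qquad\text{for all }a\in\R^p .
\end{equation}
Both sides vanish for $i=0$. Suppose that \eqref{eq:invariant} holds for some $i<T$, and put $v=z_i-\bar z_i=S_i(y_i-\bar x_i)$. Taking $a=S_i^\top b$ gives
\begin{equation}
\label{eq:joint}
b^\top v\le\|b\|_{M_i}\qquad\text{for all }b\in\R^{p+q}.
\end{equation}
We make three choices of $b$.

\emph{1) A constraint row.} For $(b,\eta)\in\mathcal{C}$, both $b^\top\bar z_i$ and $b^\top z_i$ are at most $b^\top\bar z_i+\|b\|_{M_i}\le\eta$, by \eqref{eq:path}. Hence $\bar z_i,z_i\in\Z$. By convexity $w_i\in\Z$, so the model is accurate at $w_i$.

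\emph{2) The deviation $b=v$.} We get $\|v\|^2\le\|v\|_{M_i}\le l_i\|v\|$, so $\|v\|\le l_i$. Lemma~\ref{lem:one} now gives
\[
y_{i+1}-\bar x_{i+1}=F(\bar z_i)v+r,\qquad |r_j|\le d_j(\bar z_i,l_i).
\]

\emph{3) The direction $b=F(\bar z_i)^\top a$.} For any $a\in\R^p$, we apply \eqref{eq:joint}, \eqref{eq:cs1} and \eqref{eq:cs2} in turn:
\begin{align*}
a^\top(y_{i+1}-\bar x_{i+1})
&\le\|a\|_{P_i}+\textstyle\sum_j|a_j|\,d_j(\bar z_i,l_i)\\
&\le\|a\|_{P_i}+\|a\|_{W_i}\\
&\le\|a\|_{Q_{i+1}} .
\end{align*}
If $P_i$ or $W_i$ vanishes and $Q_{i+1}=P_i+W_i$, the last step is an equality. This completes the induction.

The first choice has shown that $z_i\in\Z$ for all $i<T$. At $i=T$, \eqref{eq:invariant} and \eqref{eq:terminal} give $y_T\in\Xs$.
\end{proof}

\section{Safe Model Predictive Control}
\label{sec:mpc}

Algorithm~\ref{alg:safempc} restates the controller of \cite{Koller2019}. At time $n$, it minimizes an arbitrary objective over the feasible plans from $x_n$, computed with model $n$. If a feasible plan is returned, we say that it is \emph{accepted}, and it replaces the stored one.

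\begin{algorithm}[t]
\caption{\textsc{SafeMPC} \cite{Koller2019}}
\label{alg:safempc}
\begin{algorithmic}[1]
\STATE $\Pi\gets(\pis,\dots,\pis)$, a list of length $T$
\FOR{$n=0,1,\dots$}
\STATE Optimize over plans from $x_n$, subject to \eqref{eq:recursion}--\eqref{eq:terminal} for the model $(\mu_n,\sigma_n,\beta_n)$
\IF{a feasible plan is returned}
\STATE $\Pi\gets(\kappa_0,\dots,\kappa_{T-1})$
\ELSE
\STATE Delete the first entry of $\Pi$ and append $\pis$
\ENDIF
\STATE Evaluate the first entry of $\Pi$ at $x_n$ and apply it as $u_n$
\STATE Update the model with the observed transition
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[{Theorem~8 of \cite{Koller2019}}]
\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:safe} hold and let $x_0\in\Xs$. Then, with either prediction scheme, the system \eqref{eq:system} is $\delta$-safe under Algorithm~\ref{alg:safempc}.
\end{thm}

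\begin{proof}
Let $\mathcal{D}_n$ be the set of test points of the plan accepted at time $n$, and let it be empty if no plan is accepted. It consists of at most $T$ points of $\Z$. Since $f$ is deterministic, it is fixed as soon as the plan is, whether or not the plan is later run to its end. By Assumption~\ref{ass:model}, with probability at least $1-\delta$, each model $n$ is accurate on $\mathcal{D}_n$. Fix such an outcome.

Suppose that $t$ is the first time at which $u_t\notin\U$ or $x_{t+1}\notin\X$. Some plan has been accepted by time $t$, since otherwise only $\pis$ has been applied from $x_0\in\Xs$, and Assumption~\ref{ass:safe} excludes a violation. Let $n\le t$ be the last time of acceptance up to $t$. Then $x_n\in\X$ by the choice of $t$, and the laws applied at times $n,\dots,t$ form an initial segment of
\[
\kappa_0,\dots,\kappa_{T-1},\pis,\pis,\dots
\]
By Lemma~\ref{lem:multi}, the first $T$ of these laws respect all constraints and lead from $x_n$ into $\Xs$. By Assumption~\ref{ass:safe}, the remaining ones respect all constraints as well. This contradicts the violation at time $t$.
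\end{proof}

\section{Practical Considerations}
\label{sec:practice}

Nothing in this section is needed for the proof above.

\subsection{Solvers and radius computations}

The proof uses only that accepted plans are feasible. It therefore covers suboptimal solutions, solver failures, and the additional performance trajectory of \cite[Sec.~VII]{Koller2019}. The radius enters only through $\|v\|_{M_i}\le l_i\|v\|$. Any upper bound may take its place in \eqref{eq:recursion}, for example $\sqrt{\operatorname{tr}M_i}$, which requires no eigenvalue computation.

\subsection{The precise form of the statement}

Our formulation settles three points in the text of \cite{Koller2019}.

\emph{(a) The error box.} The ellipsoid around a box with half-widths $d_j$ is printed there with the matrix $\sqrt p\,\diag(d)$. For the stated inclusion to hold, these entries must be read as semi-axes, so that the shape matrix is $p\,\diag(d)^2$.

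\emph{(b) The backup inputs.} The displayed assumption on $\pis$ mentions only states. The text after it asserts that $\pis$ also meets the input constraints, and \cite{Koller2018} assumes this explicitly.

\emph{(c) The sets $\mathcal{D}_n$.} These are called arbitrary there. We let them depend on the current plan, as they do in the proof of \cite[Corollary~7]{Koller2019}.

None of the three can be dropped.

\begin{exmp}
\label{ex:readings}
Let $p=q=T=1$, $\theta=0$, $h=0$, $g(x,u)=4u$, $\X=\Xs=[-2,2]$, $\U=[0,1]$, $x_0=0$, $\pis=0$ and $\beta_n=1$. The planner maximizes $k_0$ and uses $Q_1=W_0$.

(a) The model $\mu_n=0$, $\sigma_n=4$ is accurate on all of $\Z$. With $\sqrt p\,\diag(d)=4$ as the shape matrix, we would get $\mathcal{R}_1=[-2,2]$. The input $k_0=1$ would be accepted, and $x_1=4\notin\X$.

(b) With the same model and $W_0=16$, no plan is feasible. If $\pis$ is replaced by the constant $-1/4$, all states remain in $\X$, but every applied input lies outside $\U$.

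(c) Let $\xi$ be uniformly distributed on $[3/4,1]$. Take $\sigma_n=1$ and $\mu_n=g$, except that $\mu_0(x,\xi)=0$ for all $x$. On any deterministic sequence of finite sets, these models are almost surely accurate. However, the feasible inputs at time $0$ are $[0,1/4]\cup\{\xi\}$. The planner selects $\xi$, and $x_1\ge3$.
\end{exmp}

\section{Conclusion}
\label{sec:conclusion}

We derived the safety theorem for \textsc{SafeMPC} from one remainder identity, one induction along a plan, and one application of the reliability assumption. The proof treats both prediction schemes and arbitrary feedback gains together, and it requires no results on ellipsoids. It also names the inputs at which the statistical model has to be right: the planned state-input pairs for the locally constant scheme, and the realized ones for the linearized scheme.

\end{document}
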